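\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\F{\mathbb F}
\def\Mc{\mathcal M}\def\Gc{\mathcal G}\def\Ec{\mathcal E}\def\Rc{\mathcal R}
\def\Sc{\mathcal S}\def\Dc{\mathcal D}\def\Zc{\mathcal Z}\def\Ac{\mathcal A}
\def\d{\mathrm d}\def\eps{\epsilon}\def\HS{\mathrm{HS}}\def\bK{\mathbf K}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step n$^\circ$#1: #2.}}

\title{Optimal exponents for learning mean field control values\\ on labelled conditional distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

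\begin{document}
\maketitle

\begin{abstract}
We ask how many training measures are needed to learn the value function of a non exchangeable mean field control problem on the space $\Mc_\lambda$ of laws with a prescribed label marginal. The coefficients are known, bounded and Lipschitz, and the action set is compact. Agents interact through a smooth statistic of the state, weighted by an unknown graphon which is only bounded and measurable. The training distribution and the horizon are arbitrary, and no convexity in the law is assumed.

From $M$ exact evaluations, the value is learned with mean squared error $O(M^{-1/2}\log M)$. The error is $O(M^{-1}\log^8M)$ if the control is the drift, the noise is additive and non degenerate, and the costs are strongly convex in the control and smooth in the interaction. Both exponents are optimal: in an explicit one-dimensional model, the minimax exponent is $1/2$ at zero volatility and $1$ at every positive volatility. In the same model, the minimax error does not tend to zero if the label marginal is left free.
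\end{abstract}

\section{Introduction}

\paragraph*{Motivation.}
A heterogeneous population is described by the joint law of a label $u\in I=[0,1]$ and a state $x\in\R^d$. The labels follow the Lebesgue measure $\lambda$, so this law belongs to
\[
\Mc_\lambda:=\big\{\mu(\d u,\d x)=\lambda(\d u)\mu^u(\d x)\in\mathcal P_2(I\times\R^d)\big\}.
\]
Mekkaoui, Pham and Warin \cite{MPW} propose to solve control problems for all initial populations at once, by training a network on random elements of $\Mc_\lambda$. Their universal approximation theorem asserts that an accurate network exists. It leaves open whether a fit on finitely many populations says anything about the others, and it does not explain what is gained by prescribing the marginal.

Regularity of the target alone cannot settle this, since general Lipschitz operators require an exponential amount of data \cite{KLM}. One has to use the control problem itself.

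\paragraph*{Learning with an unknown graphon.}
We take as unknown the graphon $G$ which carries the heterogeneous interactions, and write $v_G:\Mc_\lambda\to\R$ for the value function. The learner receives independent measures $\mu^{(1)},\dots,\mu^{(M)}$ with law $\rho$, together with the numbers $v_G(\mu^{(m)})$, and returns a function $\hat v$. For the loss used in \cite{MPW}, the minimax risk is
\begin{equation}\label{risk}
\Rc_M:=\inf_{\hat v}\ \sup_{\rho,\,G}\ \E\int_{\Mc_\lambda}|\hat v(\mu)-v_G(\mu)|^2\rho(\d\mu).
\end{equation}
The supremum runs over all training distributions and all measurable graphons bounded by one. These graphons do not form a totally bounded subset of $L^1$, and the optimal control may jump as $\mu$ varies. It is therefore not obvious that $\Rc_M\to0$.

\paragraph*{Our main contributions.}
We work with bounded Lipschitz coefficients, a compact action set and a smooth interaction statistic (Assumption \ref{A1}).
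\begin{enumerate}
\item We prove that $\Rc_M\le CM^{-1/2}\log M$. It suffices to return the value function of a step graphon that fits the data.
\item The exponent $1/2$ cannot be improved. For a deterministic model in dimension one, $\Rc_M\ge c_\eta M^{-1/2-\eta}$ for every $\eta>0$. The reason is that a bounded graphon can store $\eps^{-4+o(1)}$ bits, each of which can be read, with margin $\eps$, from the value at a suitable initial law.
\item Noise changes the exponent. With a controlled drift, non degenerate additive noise, and costs that are strongly convex in the control and smooth in the interaction (Assumption \ref{A2}), we prove that $\Rc_M\le CM^{-1}\log^8M$. Up to logarithms, this is the rate of a parametric family, although the problem may still be non convex in the law. The key fact is that $O(\eps^{-2}\log^5(1/\eps))$ random entries of $G$, chosen independently of $\mu$, determine $v_G(\mu)$ within $\eps$ with probability $3/4$.
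\item The marginal constraint is what makes learning possible. Without it, the risk in our example stays above $1/32$, with or without noise.
\end{enumerate}
These results concern the amount of data needed to learn the value. We make no claim about running time, network size or the learning of feedbacks. Unbounded linear quadratic models are not covered.

\paragraph*{Related work.}
Non exchangeable mean field control is developed in \cite{DFKP}, and the label-state formulation comes from \cite{LS}. The approximation theorems of \cite{PW,MPW} are qualitative. Games with unknown graphons are studied in \cite{ZTWY}, with different observations and with bounds involving covering numbers of the graphon class. The sampling approach of \cite{LC} concerns generalization across input sizes. We know of no earlier rate for \eqref{risk}.

The general upper bound uses the fact that $n$ random labels determine the value within $O(n^{-1/2})$. For Max-Cut and dense constraint satisfaction, this rate was recently proved in \cite{BK,He,BW}, improving on \cite{AFKK,RV}. We need a version for controlled dynamics and prove it in full. It uses the decoupling argument of \cite{RV}, duality as in \cite{AFKK,JKM}, and a spectral truncation of a kind that also appears in \cite{He}. For Max-Cut, the right number of non adaptive queries is of order $\eps^{-4}$ \cite{He}. The bound $\eps^{-2}$ in the presence of noise therefore needs another argument. It combines enumeration on a small sample, as in \cite{GGR}, with a Lyapunov--Schmidt type reduction and multilevel Monte Carlo \cite{Gi}.

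A lower bound on queries does not give a lower bound for learning. Our construction borrows low-degree extensions and conflict graphs from probabilistically checkable proofs \cite{BFLS,FGLSS}. Codes were used for lower bounds on generalization in \cite{Fe}.

\paragraph*{Outline of the paper.}
Section \ref{sec:main} gives the model and the theorems. The upper bounds are proved in Section \ref{sec:up} and the lower bounds in Section \ref{sec:low}. Appendix \ref{app} contains the estimates from stochastic control.

\paragraph*{Notations.}
\begin{itemize}
\item Hilbert spaces are real and separable. We write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, $\|\cdot\|$ for the norm of $L^2(\lambda)$, and $\langle\phi,\mu\rangle=\int\phi\,\d\mu$.
\item Constants $C,c>0$ may change from line to line. They depend on the known data of the model, including dimension, horizon and volatility, but never on $G$, $\mu$, $\rho$ or a sample size.
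\end{itemize}

\section{Learning the value of non exchangeable control problems}\label{sec:main}

\subsection{The control problem}

Fix a horizon $T$, a Hilbert space $\Ec$ and a map $\varphi:\R^d\to\Ec$. Let $\mathbb G$ be the unit ball of a finite-dimensional space of Hilbert--Schmidt operators on $\Ec$. A \emph{graphon} is a Borel map $G:I^2\to\mathbb G$, not necessarily symmetric, and $\Gc$ is the set of graphons.

Let $(U,X_0)\sim\mu$ be independent of a Brownian motion $W$. An \emph{individual control} is a Borel function of $(t,X_0,W_{\cdot\wedge t})$ with values in a set $A$. A \emph{control} is a jointly measurable family $\alpha=(\alpha_u)_{u\in I}$ of individual controls. The state follows
\begin{align*}
\d X_t&=b\big(U,X_t,h_t(U),\alpha_{U,t}\big)\d t+\sigma\big(U,X_t,h_t(U),\alpha_{U,t}\big)\d W_t,\\
h_t(u)&=\E\big[G(u,U)\varphi(X_t)\big].
\end{align*}
The cost and the value are
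\[
J_G(\mu,\alpha):=\E\Big[\int_0^Tf\big(U,X_t,h_t(U),\alpha_{U,t}\big)\d t+g\big(U,X_T,h_T(U)\big)\Big],\qquad v_G(\mu):=\inf_\alpha J_G(\mu,\alpha).
\]
These definitions make sense whatever the first marginal of $\mu$.

\begin{Assumption}\label{A1}
The set $A$ is a compact metric space. The maps $b,\sigma,f,g$ are bounded, Borel, continuous in $a$, and Lipschitz in $(x,h)$ uniformly in $(u,a)$. The map $\varphi$ is bounded, with three bounded continuous derivatives.
\end{Assumption}

The state equation is then well posed, by Picard iteration on $h$. Matrix-valued graphons correspond to a finite-dimensional $\Ec$. A scalar graphon multiplying a smooth periodic pair kernel is also covered, since Fourier expansion writes such a kernel as $\langle\tilde\varphi(x),S\varphi(y)\rangle$ with $S$ Hilbert--Schmidt. The faster rate needs the following additional condition.

\begin{Assumption}\label{A2}
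The set $A\subset\R^d$ is convex, $b=a$ and $\sigma=\sigma_0I_d$ with $\sigma_0>0$. Uniformly in the other variables, $f$ is Lipschitz and strongly convex in $a$, the gradient $\nabla_hf$ exists and is Lipschitz in $(h,a)$, and $\nabla_hg$ exists and is Lipschitz in $h$.
\end{Assumption}

No convexity in $x$ or $h$ is required. A mean field drift $b_0$ can enter through a cost $\frac12|a-b_0(u,x,h)|^2$, in which $a$ is the total drift.

\subsection{Main results}

Fix a countable set $\Gc_0$ of step graphons which is dense in $\Gc$ for the norm of $L^1(I^2)$. An \emph{interpolating estimator} is a measurable function $\hat G$ of the data, with values in $\Gc_0$, such that
\[
\max_{m\le M}\big|v_{\hat G}(\mu^{(m)})-v_G(\mu^{(m)})\big|\le1/M .
\]
One exists by \eqref{lipG} below, and it does not need to know $\rho$.

\begin{Theorem}\label{thm:up}
Let Assumption \ref{A1} hold. For every $M\ge2$, every $G\in\Gc$, every probability measure $\rho$ on $\Mc_\lambda$ and every interpolating estimator,
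\[
\E\int_{\Mc_\lambda}|v_{\hat G}-v_G|^2\d\rho\le C\,\frac{\log M}{\sqrt M}.
\]
If Assumption \ref{A2} also holds, the right-hand side can be replaced by $C(\log M)^8/M$.
\end{Theorem}

For the lower bounds, take $d=T=1$, $\Ec=\R$, $A=\mathbb G=[-1,1]$ and
\begin{equation}\label{model}
b=a,\qquad\sigma=\sigma_0,\qquad f=\tfrac12a^2,\qquad g=-\tfrac12\min(x^2,1)+\varphi(x)\chi(h).
\end{equation}
Here $\varphi$ is smooth and nondecreasing, with $\varphi(x)=\pm1$ for $\pm x\ge1$. The function $\chi$ is smooth and compactly supported, with $\chi(h)=h$ on $[-1,1]$. This model satisfies Assumption \ref{A1}, and it satisfies Assumption \ref{A2} as soon as $\sigma_0>0$.

\begin{Theorem}\label{thm:low}
In the model \eqref{model}, the following hold for all $M\ge1$.
\begin{enumerate}
\item[(i)] If $\sigma_0=0$, then for every $\eta>0$ there is $c_\eta>0$ such that $\Rc_M\ge c_\eta M^{-1/2-\eta}$.
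\item[(ii)] If $\sigma_0>0$, then $\Rc_M\ge c/M$.
\item[(iii)] If $\Mc_\lambda$ is replaced by $\mathcal P_2(I\times\R)$ in \eqref{risk}, then $\Rc_M\ge1/32$ for every $\sigma_0\ge0$.
\end{enumerate}
\end{Theorem}

Together, the two theorems give, for the model \eqref{model} on $\Mc_\lambda$,
\[
\lim_{M\to\infty}\frac{\log(1/\Rc_M)}{\log M}=\begin{cases}1/2&\text{if }\sigma_0=0,\\ 1&\text{if }\sigma_0>0.\end{cases}
\]

The upper bounds come from the next notion. Since all measures in $\Mc_\lambda$ have the same label marginal, the same random labels can serve for all of them.

\begin{Definition}
An $\eps$-sketch of size $Q$ consists of two objects. The first is a random seed, whose law does not depend on $(G,\mu)$, and which determines $Q$ points of $I^2$. The second is, for each $\mu\in\Mc_\lambda$, a measurable function $D_\mu$ of the seed and of the values of $G$ at these points. We require
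\[
\P\big(|D_\mu-v_G(\mu)|\le\eps\big)\ge3/4\qquad\text{for all }G\in\Gc,\ \mu\in\Mc_\lambda.
\]
\end{Definition}

\begin{Theorem}\label{thm:sk}
Let $0<\eps\le1/2$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{A1}, there is an $\eps$-sketch of size at most $C\eps^{-4}$.
\item[(ii)] Under Assumptions \ref{A1} and \ref{A2}, there is one of size at most $C\eps^{-2}\log^5(1/\eps)$.
\end{enumerate}
\end{Theorem}

\section{Proof of the upper bounds}\label{sec:up}

\subsection{A static formulation}

Fix $\mu\in\Mc_\lambda$ and a Borel version of $(\mu^u)_u$. Let
\[
H:=L^2([0,T],\d t+\delta_T;\Ec),\qquad H_1:=H^1([0,T];\Ec),\qquad|y|_{H_1}^2:=|y_0|^2+\int_0^T|\dot y_t|^2\d t.
\]
Define $K(u,v):H_1\to H$ by $(K(u,v)y)_t=G(u,v)y_t$. On scalar $H^1$ functions, evaluation at $t$ has squared norm $1+t$. Hence
\[
\|K(u,v)\|_{\HS}^2=\|G(u,v)\|_{\HS}^2\int(1+t)(\d t+\delta_T)\le C .
\]
For a probability $\nu$ on $I$, put $K_\nu y(u)=\int K(u,v)y(v)\nu(\d v)$. We write $K=K_\lambda$ and $K^*p(v)=\int K(u,v)^*p(u)\d u$. These functions are defined at every label.

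For an individual control $a$ and $h\in H$, let $X$ solve the equation of agent $u$ with the frozen field $h$ and $X_0\sim\mu^u$. Let $c_u(a,h)$ be its expected cost, and let $Y_u(a,h):=(\E\varphi(X_t))_{t\le T}$. For families indexed by labels, $Y(\alpha,h)$ denotes $u\mapsto Y_u(\alpha_u,h(u))$. The field $h^\alpha$ of a control $\alpha$ under the initial law $\mu_\nu:=\nu(\d u)\mu^u(\d x)$ satisfies $h^\alpha=K_\nu Y(\alpha,h^\alpha)$.

\begin{Lemma}\label{lem:static}
Let Assumption \ref{A1} hold.
\begin{enumerate}
\item[(i)] The maps $c_u(a,\cdot):H\to\R$ and $Y_u(a,\cdot):H\to H_1$ are bounded and Lipschitz, uniformly in $(\mu,u,a)$.
\item[(ii)] There is a constant $\Lambda$ such that, for all $\nu$, $\alpha$ and $h\in L^1(\nu;H)$,
\begin{equation}\label{pen}
\Big|J_G(\mu_\nu,\alpha)-\int c_u(\alpha_u,h(u))\nu(\d u)\Big|\le\Lambda\,\|h-K_\nu Y(\alpha,h)\|_{L^1(\nu)} .
\end{equation}
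\item[(iii)] There is a countable set $\Ac_0$ of individual controls such that every $(c_u,Y_u)(a,\cdot)$ is a pointwise limit of maps $(c_u,Y_u)(a_k,\cdot)$ with $a_k\in\Ac_0$.
\end{enumerate}
\end{Lemma}
\begin{proof} See Appendix \ref{app1}. \end{proof}

By (iii), the infima over individual controls below are measurable, and almost minimizers can be chosen measurably in $u$. Applying \eqref{pen} to the field of $\alpha$ under another graphon $G'$ gives
\begin{equation}\label{lipG}
\sup_{\Mc_\lambda}|v_G-v_{G'}|\le C\|G-G'\|_{L^1(I^2)} .
\end{equation}
For $\zeta=(h,q)\in H\times H_1$, define
\[
L_u(a,\zeta):=c_u(a,h)+\langle q,Y_u(a,h)\rangle,\qquad\psi_u(\zeta):=\inf_aL_u(a,\zeta).
\]
The function $\psi_u$ is Lipschitz as long as $q$ stays in a ball, uniformly in $u$. For $h\in L^2(\lambda;H)$, set
\[
\Dc(h):=\sup_{\|p\|\le\Lambda}\Big\{\int_I\psi_u\big(h(u),K^*p(u)\big)\d u-\langle p,h\rangle\Big\}.
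\]
Note that $|K^*p(u)|\le C\Lambda$ for every $u$.

\begin{Lemma}\label{lem:dual}
We have $v_G(\mu)\le\Dc(h)$ for all $h$. Moreover $v_G(\mu)=\inf_{\|w\|\le C}\Dc(Kw)$ for a large enough constant $C$.
\end{Lemma}
\begin{proof}
Let $\mathcal C\subset\R\times L^2(\lambda;H)$ be the closure of the set of pairs
\[
\Big(\int c_u(\alpha_u,h(u))\d u,\ KY(\alpha,h)-h\Big).
\]
This set is convex. Indeed, given two controls and $t\in[0,1]$, use the first on a set of labels $B_k$ and the second elsewhere, where $1_{B_k}\to t$ weakly$^*$. Then $\int_{B_k}F\to t\int_IF$ in norm for every Bochner integrable $F$, as one sees by approximating $F$ with simple functions.

Being also bounded, $\mathcal C$ is weakly compact. By \eqref{pen} and the minimax theorem,
\[
v_G(\mu)\le\min_{(c,r)\in\mathcal C}\big(c+\Lambda\|r\|\big)=\sup_{\|p\|\le\Lambda}\ \min_{(c,r)\in\mathcal C}\big(c+\langle p,r\rangle\big)=\Dc(h).
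\]
Conversely, for $w=Y(\alpha,h^\alpha)$ we have $Kw=h^\alpha$, and testing $\psi_u$ with $\alpha_u$ gives $\Dc(Kw)\le J_G(\mu,\alpha)$.
\end{proof}

\begin{Remark}
Controls may depend on $X_0$, so $\psi_u(\zeta)$ is the integral against $\mu^u$ of the same infimum for a deterministic starting point. Since $K$ is compact, $Kw$ and $K^*p$ can be restricted to finite nets in Lemma \ref{lem:dual}, at an arbitrarily small cost. Thus $v_G$ is a uniform limit on $\Mc_\lambda$ of maps $\min_i\max_j\langle\phi_{ij},\mu\rangle$. In particular it is Borel, and the estimator of Theorem \ref{thm:up} may be replaced by a cylindrical network with bounded Borel features and a ReLU branch.
\end{Remark}

\subsection{From sketches to learning rates}

We deduce Theorem \ref{thm:up} from Theorem \ref{thm:sk}. Suppose that there are $\eps$-sketches of size $Q\le C\eps^{-s}\log^l(1/\eps)$.

\step{1}{Covering numbers}
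Fix $2M$ measures in $\Mc_\lambda$. To each graphon, associate the vector of its $2M$ values, in the supremum norm. By \eqref{lipG}, there is a set $\mathbb G_\eps\subset\mathbb G$ of cardinality at most $(C/\eps)^C$ such that rounding $G$ to $\mathbb G_\eps$ changes $v_G$ by at most $\eps$. Let $\mathcal N$ be a maximal family of $\mathbb G_\eps$-valued graphons whose vectors are more than $2\eps$ apart. These vectors form a $3\eps$-cover of all the vectors.

Run $k=\lceil8\log(4M)\rceil$ independent sketches and take medians. By Hoeffding's inequality, for each graphon, all $2M$ values are recovered within $\eps$ with probability at least $1/2$. Some choice of the seeds therefore succeeds for half of $\mathcal N$. Two graphons in that half cannot agree at all $kQ$ points read. Hence $|\mathcal N|\le2|\mathbb G_\eps|^{kQ}$. For $2/M\le\gamma\le C$, we obtain a $\gamma/5$-cover of cardinality at most $N_\gamma$, where
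\[
\log N_\gamma\le C\gamma^{-s}(\log M)^{l+2}.
\]

\step{2}{Double sampling}
This argument is classical, see \cite{AB}. Let $t\ge8/M$ and suppose that $\rho(|v_{\hat G}-v_G|>\gamma)>t$. By Chebyshev's inequality, with probability at least $1/2$, a second independent sample of size $M$ contains at least $Mt/2$ points with error above $\gamma$. On the first sample the error is at most $\gamma/2$.

Some element of the cover of the combined sample then has error at most $0.7\gamma$ on the first sample, and above $0.8\gamma$ at $Mt/2$ points or more of the second. Exchange the $m$-th points of the two samples with probability $1/2$, independently for each $m$. For a fixed element of the cover, this event has probability at most $2^{-Mt/2}$. Therefore
\[
\P\big(\rho(|v_{\hat G}-v_G|>\gamma)>t\big)\le2N_\gamma2^{-Mt/2}.
\]
Integrating in $t$ gives $\E\rho(|v_{\hat G}-v_G|>\gamma)\le C(1+\log N_\gamma)/M$. The values are bounded, so for $\gamma_0\ge2/M$,
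\[
\E\int|v_{\hat G}-v_G|^2\d\rho\le\gamma_0^2+\frac{C(\log M)^{l+2}}M\int_{\gamma_0}^C\gamma^{1-s}\d\gamma .
\]
For $(s,l)=(4,0)$, take $\gamma_0^2=4M^{-1/2}\log M$. For $(s,l)=(2,5)$, take $\gamma_0=2/M$. \qed

\subsection{Proof of Theorem \ref{thm:sk} (i)}

Let $U_1,\dots,U_n$ be independent uniform labels, with empirical measure $\lambda_n$. The number $v_n:=v_G(\mu_{\lambda_n})$ depends on $G$ only through the $n^2$ entries $G(U_i,U_j)$. It suffices to show that $|v_n-v_G(\mu)|\le Cn^{-1/2}$ with probability at least $3/4$.

We use the vector contraction inequality \cite[Corollary 4]{Ma}. Let $\phi_i$ be $1$-Lipschitz functions on a Hilbert space with orthonormal basis $(e_k)$, and let $x_i(\theta)$ be vectors of that space. With independent random signs,
\[
\E\sup_\theta\sum_i\varepsilon_i\phi_i(x_i(\theta))\le\sqrt2\,\E\sup_\theta\sum_{i,k}\varepsilon_{ik}\langle e_k,x_i(\theta)\rangle .
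\]
Now let $F_\theta(u)=\sum_jB_j(u)\theta_j$, where each $\theta_j$ ranges over the unit ball of a Hilbert space, and let each $\phi_u$ be $1$-Lipschitz. Symmetrization, contraction and the Cauchy--Schwarz inequality give
\begin{equation}\label{contr}
\E\sup_\theta\sum_{i=1}^n\Big[\phi_{U_i}(F_\theta(U_i))-\int\phi_u(F_\theta(u))\d u\Big]\le3\sqrt n\sum_j\Big(\int\|B_j(u)\|_{\HS}^2\d u\Big)^{1/2}.
\end{equation}

\step{1}{Restricting a control to the sample}
Take an $n^{-1/2}$-optimal control $\alpha$ for $\mu$, with field $h$, and put $y=Y(\alpha,h)$. The residual $h(U_i)-\frac1n\sum_jK(U_i,U_j)y(U_j)$ has mean square at most $C/n$. So has the error in the empirical mean of $c_u(\alpha_u,h(u))$. Thus \eqref{pen}, with $\nu=\lambda_n$, yields $\E(v_n-v_G(\mu))_+\le Cn^{-1/2}$.

\step{2}{All sampled fields are close to one ellipsoid}
Let $P$ be the projection on the first $n$ right singular vectors $b_k$ of $K$, or on all of them if there are fewer. Let $R=K-KP$, with kernel
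\[
R(u,v)=K(u,v)-\sum_k(Kb_k)(u)\otimes b_k(v).
\]
Then $\|R\|_{\rm op}\le Cn^{-1/2}$, $\|R\|_{\HS}\le C$ and $\sum_k\|Kb_k\|\le C\sqrt n$. For $y=(y_j)\in H_1^n$, put $w_y=\sum_kb_k\,\frac1n\sum_j\langle b_k(U_j),y_j\rangle$. At every label,
\begin{equation}\label{split}
\frac1n\sum_jK(u,U_j)y_j=Kw_y(u)+r_y(u),\qquad r_y(u):=\frac1n\sum_jR(u,U_j)y_j .
\end{equation}
With suprema over $\max_j|y_j|\le1$, we claim that
\begin{equation}\label{three}
\E\sup_y\|w_y\|\le C,\qquad\E\sup_y\|r_y\|\le\frac C{\sqrt n},\qquad\E\sup_y\|r_y\|_{L^1(\lambda_n)}\le\frac C{\sqrt n}.
\end{equation}
For a Hilbert--Schmidt operator $By=\int B(v)y(v)\d v$ with values in a Hilbert space, \eqref{contr} gives
\[
\E\sup_y\Big|\frac1n\sum_jB(U_j)y_j\Big|=\E\sup_{|\theta|\le1}\frac1n\sum_j|B(U_j)^*\theta|\le\|B\|_{\rm op}+\frac{3\|B\|_{\HS}}{\sqrt n}.
\]
The choices $B=P$ and $B=R$ prove the first two bounds.

In the third, the diagonal terms contribute at most $n^{-1}\int\|R(u,u)\|_{\HS}\d u\le Cn^{-1/2}$. Let $S$ be a uniform random subset of $\{1,\dots,n\}$. Each pair $i\ne j$ satisfies $i\in S$, $j\notin S$ with probability $1/4$. The other terms therefore contribute at most
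\[
4\,\E\sup_y\frac1n\sum_{i\in S}|F_y(U_i)|,\qquad F_y(u):=\frac1n\sum_{j\notin S}R(u,U_j)y_j.
\]
Condition on $S$ and $(U_j)_{j\notin S}$, and apply \eqref{contr}. The last expression is at most $4\E\sup_y\|r_y\|+12n^{-1/2}\|R\|_{\HS}$. This proves \eqref{three}.

\step{3}{Duality}
Let $C_0$ bound $|Y_u|$. By Markov's inequality, there is $C_1$ such that, with probability at least $0.95$, we have $\|w_y\|\le C_1$ whenever $\max_j|y_j|\le C_0$. Set
\[
Z:=\sup_{\|w\|\le C_1,\ \|p\|\le\Lambda}\Big|\int\psi_u\big(Kw(u),K^*p(u)\big)(\lambda-\lambda_n)(\d u)\Big|.
\]
Apply \eqref{contr} to $\pm(\psi_u-\psi_u(0))$, after projecting $q$ on the ball of radius $C\Lambda$, and treat $\psi_u(0)$ by a variance bound. This gives $\E Z\le Cn^{-1/2}$. Hence, with probability at least $0.9$, the bound on $w_y$ holds, and $Z$ and both norms of $r_y$ are at most $Cn^{-1/2}$ for all such $y$.

On this event, take any control $\alpha$ of the sampled problem. Its field $h$ is the left-hand side of \eqref{split}, with $y_j=Y_{U_j}(\alpha_{U_j},h(U_j))$. For $\|p\|\le\Lambda$,
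\begin{align*}
\int\psi_u(Kw_y,K^*p)\,\d u&\le\frac1n\sum_i\psi_{U_i}\big(h(U_i),K^*p(U_i)\big)+Cn^{-1/2}\\
&\le J_G(\mu_{\lambda_n},\alpha)+\frac1n\sum_i\langle K^*p(U_i),y_i\rangle+Cn^{-1/2}.
\end{align*}
The last average equals $\langle p,h\rangle=\langle p,Kw_y\rangle+\langle p,r_y\rangle$. Lemma \ref{lem:dual} now gives
\[
v_G(\mu)\le\Dc(Kw_y)\le J_G(\mu_{\lambda_n},\alpha)+Cn^{-1/2}.
\]
Take the infimum over $\alpha$, and combine with Step 1 and Markov's inequality. \qed

\subsection{Proof of Theorem \ref{thm:sk} (ii)}

We now use only $n\approx1/\eps$ labels. They locate an optimal field within $\sqrt\eps$, which is enough because the resulting loss in cost is quadratic. They cannot tell which of several competing fields is optimal. We therefore list all candidates, show that the list is short, and evaluate their costs separately.

Under Assumption \ref{A2}, $Y_u$ does not depend on $h$, and $\nabla_hc_u(a,\cdot)$ is bounded and Lipschitz on $H$. Put
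\[
\Xi_u(a,h):=\big(Y_u(a),\nabla_hc_u(a,h)\big),\qquad\Zc:=\{(h,q)\in H\times H_1:\dot q\text{ is bounded}\}.
\]

\begin{Lemma}\label{lem:br}
Let Assumptions \ref{A1} and \ref{A2} hold. For $\zeta\in\Zc$, the map $L_u(\cdot,\zeta)$ has a minimizer $\hat a_u(\zeta)$. For all $a$, all $h'\in H$ and all $\zeta'\in\Zc$,
\begin{align}
\big|(c_u,\Xi_u)(a,h')-(c_u,\Xi_u)(\hat a_u(\zeta),h')\big|^2&\le C\big(L_u(a,\zeta)-\psi_u(\zeta)\big),\label{QG}\\
L_u(\hat a_u(\zeta'),\zeta)-\psi_u(\zeta)&\le C|\zeta-\zeta'|^2.\label{Lip}
\end{align}
\end{Lemma}
\begin{proof} See Appendix \ref{app2}. This is the only place where $\sigma_0>0$ is used. \end{proof}

It follows that the maps
\[
\xi_u(\zeta):=\Xi_u(\hat a_u(\zeta),h),\qquad y_u(\zeta):=Y_u(\hat a_u(\zeta)),\qquad\Gamma_u(\zeta,h'):=c_u(\hat a_u(\zeta),h'),
\]
where $\zeta=(h,q)$, are uniformly bounded and Lipschitz. For a measurable field $\zeta:I\to\Zc$, the cost of letting each agent use $\hat a_u(\zeta(u))$ is
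\begin{equation}\label{S}
\Sc(\zeta):=\int_I\Gamma_u\Big(\zeta(u),\int_IK(u,v)\,y_v(\zeta(v))\,\d v\Big)\d u .
\end{equation}
By \eqref{QG}, measurable almost minimizers approximate all these quantities uniformly. We may thus treat $(\hat a_u(\zeta(u)))_u$ as a control. In particular $\Sc(\zeta)\ge v_G(\mu)$.

Define $\bK(u,v)(y,p):=(K(u,v)y,K(v,u)^*p)$. Its Hilbert--Schmidt norm is bounded. The time derivative of $K(v,u)^*p$ is $\int_{(t,T]}G(v,u)^*p_s(\d s+\delta_T)$, which is bounded by $C|p|$. All the fields below therefore take values in $\Zc$. Let $n\ge2$ and $\delta=n^{-1/2}$.

\step{1}{An almost optimal field}
We show that there is a map $\xi^*:I\to H_1\times H$, bounded by $C$, such that $\zeta^*:=\int\bK(\cdot,v)\xi^*(v)\d v$ satisfies
\begin{equation}\label{star}
\|\xi^*-\xi(\zeta^*)\|\le\delta,\qquad\Sc(\zeta)\le v_G(\mu)+C\delta^2+C\|\zeta-\zeta^*\|^2\quad\text{for all }\zeta .
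\end{equation}
Let $\alpha$ be $\eta$-optimal, with field $h$, and put $\xi^*(u)=(y(u),p(u)):=\Xi_u(\alpha_u,h(u))$. Then $\zeta^*=(h,K^*p)$.

For another control $\alpha'$, put $\xi'(u)=(y'(u),p'(u)):=\Xi_u(\alpha'_u,h(u))$. Its field is $h+K(y'-y)$, and $\sup_u|K(y'-y)(u)|\le C\|y'-y\|_{L^1}$. Expand $c_u(\alpha'_u,\cdot)$ to first order at $h(u)$, and replace $p'$ by $p$ in the linear term. We obtain
\begin{equation}\label{descent}
J_G(\mu,\alpha')\le J_G(\mu,\alpha)+\int\big[L_u(\alpha'_u,\zeta^*(u))-L_u(\alpha_u,\zeta^*(u))\big]\d u+C\|\xi'-\xi^*\|_{L^1}^2 .
\end{equation}

Let $e(u)=L_u(\alpha_u,\zeta^*(u))-\psi_u(\zeta^*(u))\ge0$. Switch from $\alpha_u$ to $\hat a_u(\zeta^*(u))$ on an interval $B$ of length $1/N$. Then \eqref{descent} gives $\int_Be\le\eta+C/N^2$. Summing over $N$ such intervals gives $\int e\le N\eta+C/N$. We can thus make $\eta$ and $\int e$ arbitrarily small, and \eqref{QG} yields the first part of \eqref{star}. The second part follows from \eqref{descent} with $\alpha'_u=\hat a_u(\zeta(u))$, using \eqref{QG} and \eqref{Lip}.

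\step{2}{A short list of candidates}
Draw uniform labels $U_1,\dots,U_n$ and read the entries $G(U_i,U_j)$. For $z\in(H_1\times H)^n$, with $|z|^2=\frac1n\sum_i|z_i|^2$, define
\[
\zeta_z(u):=\frac1n\sum_j\bK(u,U_j)z_j,\qquad\bK_nz:=(\zeta_z(U_i))_i,\qquad F(z):=\big(\xi_{U_i}(\zeta_z(U_i))\big)_i .
\]
The map $F$ is bounded, $|F(z)-F(z')|\le C_2|\bK_n(z-z')|$ for a constant $C_2$, and $\|\bK_n\|_{\HS}\le C$.

Let $z_i^*=\xi^*(U_i)$. Variance bounds and \eqref{star} give $\E|z^*-F(z^*)|^2+\E\|\zeta_{z^*}-\zeta^*\|^2\le C\delta^2$. So there is $C_3$ such that, with probability at least $7/8$,
\begin{equation}\label{good}
z^*\in\mathcal F:=\{z:|z-F(z)|<C_3\delta\},\qquad\|\zeta_{z^*}-\zeta^*\|\le C_3\delta .
\end{equation}
The set $\mathcal F$ is open and lies in a ball of radius $C$. Run through a fixed dense sequence of $(H_1\times H)^n$. Keep each point of $\mathcal F$ whose distance to the points already kept is at least $5C_3\delta$. The resulting list $\mathcal L$ depends only on $\mu$, the labels and the entries read. Every point of $\mathcal F$ is within $6C_3\delta$ of it.

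Let $\Pi$ be the projection on the right singular vectors of $\bK_n$ with singular value above $1/(2C_2)$. Its rank is at most $4C_2^2\|\bK_n\|_{\HS}^2\le C$. For $z,z'\in\mathcal F$,
\[
|z-z'|\le2C_3\delta+C|\Pi(z-z')|+\tfrac12|z-z'| .
\]
Distinct points of $\mathcal L$ therefore have projections at least $c\delta$ apart. These projections lie in a ball of bounded radius and bounded dimension, so $|\mathcal L|\le Cn^C$. Since $\|\zeta_z-\zeta_{z'}\|\le C|z-z'|$, we deduce from \eqref{star} that, on the event \eqref{good},
\begin{equation}\label{list}
v_G(\mu)\le\min_{z\in\mathcal L}\Sc(\zeta_z)\le v_G(\mu)+C/n .
\end{equation}

\step{3}{Multilevel evaluation}
Fix the labels $U_j$ and $z\in\mathcal L$. Consider a bounded Hilbert-valued quantity $\Theta$ that depends on $G$ and on some label variables. Say that $\Theta$ has \emph{order} $l$ if, for every $m\ge1$, it has an estimator $\Theta_m$ with two properties. Its mean square error is at most $C/m$, uniformly in the label variables. It reads $G$ at no more than $Cm\log^l(2m)$ random points, chosen without reference to $G$, $\mu$ or $z$.

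A Lipschitz function of finitely many quantities of order at most $l$ has order $l$. Moreover, if $\Theta(u,v)$ has order $l$, then $\int\Theta(u,v)\d v$ has order $l+2$. To see this, put $k=\lceil\log_2m\rceil$, $N_j=(k+1)2^{k-j}$ and $\Theta_{1/2}=0$. Use the estimator
\[
\sum_{j=0}^k\frac1{N_j}\sum_{i=1}^{N_j}\big(\Theta_{2^j}-\Theta_{2^{j-1}}\big)(u,V_{ji}),
\]
where the $V_{ji}$ are uniform and all terms are independent. Its squared bias is at most $C2^{-k}$. Its variance is at most $\sum_jC2^{-j}/N_j=C2^{-k}$. It reads at most $C(k+1)^{l+2}2^k$ entries.

The field $\zeta_z(u)$ has order $0$: average over $m$ random indices $j$. So has $K(u,v)y_v(\zeta_z(v))$. Hence the inner integral in \eqref{S} has order $2$, and $\Sc(\zeta_z)$ has order $4$.

Take $m=Cn^2$ and the median of $C\log n$ independent estimates, with the same random points for all $z\in\mathcal L$. By the inequalities of Chebyshev and Hoeffding, and since $|\mathcal L|\le Cn^C$, all the numbers $\Sc(\zeta_z)$ are estimated within $1/n$ with probability at least $7/8$. Return the smallest estimate, or $0$ if $\mathcal L$ is empty. By \eqref{list}, the error is at most $C/n$ with probability at least $3/4$. At most $Cn^2\log^5n$ entries have been read, and we conclude by taking $n=\lceil C/\eps\rceil$. \qed

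\section{Proof of the lower bounds}\label{sec:low}

We use one elementary observation. Suppose that there are measures $\mu_1,\dots,\mu_D$ with $D\ge2M$, numbers $c_m$, and graphons $G_\omega$ such that
\begin{equation}\label{shatter}
v_{G_\omega}(\mu_m)=c_m-\gamma\,\omega_m\qquad\text{for all }\omega\in\{0,1\}^D,\ m\le D .
\end{equation}
Then $\Rc_M\ge\gamma^2/8$. Indeed, take $\rho$ uniform on these measures and $\omega$ uniform. A test measure is absent from the training sample with probability at least $1/2$, and its bit is then independent of the data.

\subsection{Proof of Theorem \ref{thm:low} (i)}

\step{1}{Reduction to spins}
Let $\sigma_0=0$ and $\mu^u=\delta_{x(u)}$ with $x(u)\in\{-2,0,2\}$. Call $\mathsf m(u)=\E[\varphi(X_1)\mid U=u]$ the spin of $u$. For an agent starting at $0$, we have $|X_1|\le1$ and $\frac12\int_0^1a_t^2\d t-\frac12X_1^2\ge0$, with equality for constant controls. Such an agent can thus choose any spin in $[-1,1]$ at no cost. An agent starting at $\pm2$ has its spin pinned at $\pm1$, and its least cost apart from the interaction is $-1/2$. Hence
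\begin{equation}\label{spin}
v_G(\mu)=-\tfrac12\lambda(x\ne0)+\inf_{\mathsf m}\iint G(u,v)\mathsf m(u)\mathsf m(v)\,\d u\,\d v,
\end{equation}
where $\mathsf m:I\to[-1,1]$ respects the pinned values.

\step{2}{A sparse graph that decodes a message}
Fix an odd prime $p$ and an integer $k\ge2$. The constants $C_p,c_p$ below depend only on $p$. Let $B\subset\F_p$ have cardinality $\kappa=(p+1)/2$. A \emph{message} is a map $\omega:B^k\to\{0,1\}$. It extends uniquely to a polynomial $P_\omega$ on $\F_p^k$ of degree less than $\kappa$ in each variable. A $j$-line is a line of $\F_p^k$ parallel to the $j$-th axis. There are $p^{k-1}$ of them.

Define a graph as follows. Its vertices are the tuples $(j,\ell,c,\tau)$, where $\ell$ is a $j$-line, $c$ is a univariate polynomial of degree less than $\kappa$, and $\tau\in\F_p$. Two distinct vertices with the same $(j,\ell)$ are adjacent. In addition, $(j,\ell,c,\tau)$ and $(j+1,\ell',c',\tau')$ are adjacent when $\ell$ and $\ell'$ meet at a point $x$ and $c(\tau)\ne c'(x_{j+1})$. All degrees are at most $C_p$.

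The message determines weights. A vertex has base weight $1$, except that the base weight is $0$ if $j=1$ and $c$ is not the restriction of $P_\omega$ to $\ell$. A vertex with $j=k$ and $c(\tau)=1$ receives a bonus $2^{-k}$.

A point $z\in B^k$ determines the \emph{allowed} vertices, namely those with $\tau=z_j$. We claim that the largest weight of an independent set of allowed vertices is
\begin{equation}\label{indep}
\mathsf W(\omega,z)=p^{k-1}\big(k+2^{-k}\omega(z)\big).
\end{equation}

Call $t\mapsto P_\omega(z_1,\dots,z_{j-1},t,x_{j+1},\dots,x_k)$ the correct polynomial of the $j$-line through $x$. Choosing it on every line gives an independent set of weight \eqref{indep}.

In any independent set of allowed vertices, let $e_j$ be the number of $j$-lines with no vertex, and $b_j$ the number with an incorrect polynomial. The base weight of the set is $kp^{k-1}-\Delta$, where $\Delta=b_1+\sum_je_j$. An incorrect polynomial on a $(j+1)$-line differs from the correct one at more than $p/2$ points. By independence, the $j$-line through each such point is empty or incorrect. Counting these points gives $b_{j+1}\le2(b_j+e_j)$, and so $b_k\le2^k\Delta$. At most $p^{k-1}\omega(z)+b_k$ vertices of the set receive a bonus. This proves \eqref{indep}.

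\step{3}{A concave quadratic problem}
Let $r$ be the least power of two which is at least the number of vertices and the number of edges. Then $p^k\le r\le C_pkp^k$. Pad the graph to $r$ vertices with isolated vertices of weight zero that are never allowed. From now on, $a$ and $b$ denote vertices. Let $\mathsf B$ be the oriented edge-vertex incidence matrix, padded with zero rows to size $r\times r$. Put $d_a(\omega)=\deg(a)-\mathrm{weight}(a)$. For $s\in\{0,1\}^r$,
\[
\Phi_\omega(s):=\langle d(\omega),s\rangle-|\mathsf Bs|^2=2\sum_{\{a,b\}\text{ edge}}s_as_b-\sum_a\mathrm{weight}(a)s_a .
\]
Weights are at most $2$, so removing an endpoint of an occupied edge does not increase $\Phi_\omega$. Also, the first expression defines a concave function on $[0,1]^r$. Its minimum over the $s\in[0,1]^r$ supported on allowed vertices is therefore $-\mathsf W(\omega,z)$, and is attained in $\{0,1\}^r$.

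\step{4}{Storing $r$ messages in one bounded graphon}
Fix messages $\omega_1,\dots,\omega_r$, and let $s^{i,z}\in\{0,1\}^r$ be minimizers for $(\omega_i,z)$. Put
\[
\beta=\Big(\frac{8\log r}r\Big)^{1/2},\qquad\theta=\frac1{2\beta r^2}.
\]
We realize $\theta\Phi_{\omega_i}$ with bounded interactions, one term at a time.

\emph{The quadratic term.} Let $\mathsf H$ be an $r\times r$ Hadamard matrix and $\mathsf D$ a diagonal matrix of signs. Put $t(s)=r^{-1}\mathsf{HDB}s$. Then $|t(s)|^2=|\mathsf Bs|^2/r$, and the entries of $\mathsf{HDB}$ are at most $C_p$ in absolute value. The entries of $\mathsf Bs^{i,z}$ belong to $\{0,\pm1\}$. For random signs, Hoeffding's inequality thus gives $\P(|t_e(s^{i,z})|>\beta)\le2r^{-4}$. There are at most $r^3$ triples $(e,i,z)$, so we can fix $\mathsf D$ such that $|t_e(s^{i,z})|\le\beta$ for all of them.

For real $t$, one has $\int_0^1|t-\beta(2\xi-1)|\d\xi\le(t^2+\beta^2)/(2\beta)$, with equality if $|t|\le\beta$. Minimizing over functions $y_e:[0,1]\to[-1,1]$, we get
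\begin{equation}\label{soft}
\min_y\frac1r\sum_{e=1}^r\int_0^1y_e(\xi)\big[t_e(s)-\beta(2\xi-1)\big]\d\xi\ \ge\ -\frac\beta2-\theta|\mathsf Bs|^2,
\end{equation}
with equality at every $s^{i,z}$.

\emph{The linear term.} Let $\pi_1,\dots,\pi_r$ be the Rademacher functions on $[0,1]$. Khintchine's inequality gives $\|\sum_ix_i\pi_i\|_{L^1}\ge|x|/2$ for $x\in\R^r$. By the Hahn--Banach theorem, there are Borel functions $N_a$ such that
\[
\int_0^1N_a\pi_i=\theta r\,d_a(\omega_i)\quad\text{for all }i,\qquad\sup|N_a|\le C_p\theta r^{3/2}\le C_p .
\]

Now consider
\[
\mathcal Q(\pi,s,y):=\frac1r\sum_as_a\int_0^1N_a\pi+\frac1r\sum_e\int_0^1y_e(\xi)\big[t_e(s)-\beta(2\xi-1)\big]\d\xi .
\]
By \eqref{soft} and Step 3, the minimum of $\mathcal Q(\pi_i,s,y)$, over all $y$ and all $s\in[0,1]^r$ supported on the vertices allowed by $z$, is exactly
\begin{equation}\label{exact}
-\beta/2-\theta\,\mathsf W(\omega_i,z).
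\end{equation}

We encode $(\pi,s,y)$ in a spin function $\mathsf m$, using the four quarters of $I$.
\begin{itemize}
\item On the first quarter, $\mathsf m=1$.
\item On the second, $\mathsf m$ is a rescaled copy of $\pi$.
\item The third is cut into $r$ equal intervals, and the mean of $\mathsf m$ on the $a$-th is $2s_a-1$.
\item The fourth is cut into $r$ equal intervals, and $\mathsf m$ on the $e$-th is a rescaled copy of $y_e$.
\end{itemize}
Write the constant $1$ as the mean of $\mathsf m$ over the first quarter. Then $\mathcal Q$ is a sum of five terms. Each is an average of $\mathsf m(u)\mathsf m(v)$ over a product of two quarters, with a coefficient bounded by $C_p$. Thus $\mathcal Q=C'_p\iint G\,\mathsf m\otimes\mathsf m$ for a graphon with $|G|\le1$, where $C_p'$ depends neither on $k$ nor on the messages.

Let $\mu_{i,z}$ be the initial law that pins the first quarter at $1$, the second at $\pi_i$, and the intervals of the vertices not allowed by $z$ at $-1$. It leaves all other spins free. \emph{This law does not depend on the messages.} By \eqref{spin}, \eqref{indep} and \eqref{exact},
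\[
v_G(\mu_{i,z})=c_z-\gamma\,\omega_i(z),\qquad\gamma=\theta\,2^{-k}p^{k-1}/C'_p,
\]
where $c_z$ does not depend on the messages either.

\step{5}{Conclusion}
We have obtained \eqref{shatter} with
\[
D=r\kappa^k\ge(p^2/2)^k,\qquad\gamma^2\ge c_pk^{-4}(4p)^{-k}\ge c_p(5p)^{-k}.
\]
Take the least $k\ge2$ such that $(p^2/2)^k\ge2M$. Then $\Rc_M\ge c_pM^{-\log(5p)/\log(p^2/2)}$. The ratio of the two logarithms tends to $1/2$ as $p\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:low} (ii) and (iii)}

Suppose that each agent starts at $x_0\mathsf m(u)$, with $\mathsf m(u)=\pm1$, and that the labels have law $\nu$. The drift is bounded, so as $x_0\to\infty$ the value tends to $-\frac12+\iint G\,\mathsf m\otimes\mathsf m\,\d\nu\,\d\nu$.

For (ii), let $G=1_{[0,1/2]^2}$ and $G'=1_{[1/2,1]^2}$. By symmetry their values agree at $\mu_0=\lambda\otimes\delta_0$. Let $\mu_1$ correspond to $\mathsf m=1$ on $[0,3/4]$ and $\mathsf m=-1$ elsewhere. For large $x_0$, the two values at $\mu_1$ differ by at least $1/8$. Let $\rho$ give mass $1/(2M)$ to $\mu_1$ and the rest to $\mu_0$. With probability at least $1/2$, only $\mu_0$ is observed, and the data are then the same under $G$ and $G'$. Hence $\Rc_M\ge c/M$.

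For (iii), cut $I$ into $2M$ equal intervals $I_m$. Let $\mu_m$ be the product of the uniform law on $I_m$ with $\delta_{x_0}$, and let $G_\omega=-\sum_m\omega_m1_{I_m\times I_m}$. The value at $\mu_m$ is that of the homogeneous problem with constant graphon $-\omega_m$. For large $x_0$, \eqref{shatter} therefore holds with $\gamma\ge1/2$. \qed

\appendix
\section{Estimates from stochastic control}\label{app}

\subsection{Proof of Lemma \ref{lem:static}}\label{app1}

Let $X$ and $X'$ have the same label, initial state and individual control, and frozen fields $h$ and $h'$. The Burkholder--Davis--Gundy and Gr\"onwall inequalities give
\begin{equation}\label{sde}
\E\sup_{s\le t}|X_s-X'_s|^2\le C\int_0^t|h_s-h'_s|^2\d s .
\end{equation}
By It\^o's formula, the time derivative of $Y_u(a,h)$ is the expectation of $D\varphi\,b+\frac12D^2\varphi:\sigma\sigma^\top$. This expression is bounded, and Lipschitz in $(x,h)$. Together with \eqref{sde}, this proves (i).

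For (ii), put $r=h-K_\nu Y(\alpha,h)$ and $D_t=\int|Y(\alpha,h)_t-Y(\alpha,h^\alpha)_t|\,\d\nu$. Then $|h_t(u)-h^\alpha_t(u)|\le|r_t(u)|+D_t$. By \eqref{sde},
\[
D_t\le C\|r\|_{L^1(\nu)}+C\Big(\int_0^tD_s^2\,\d s\Big)^{1/2}.
\]
Squaring and applying Gr\"onwall's lemma gives $\sup_tD_t\le C\|r\|_{L^1(\nu)}$. Thus $\|h-h^\alpha\|_{L^1(\nu)}\le C\|r\|_{L^1(\nu)}$, and \eqref{pen} follows from (i).

For (iii), fix a countable algebra generating the Borel sets of the space of $(t,X_0,W_{\cdot\wedge t})$. Let $\Ac_0$ consist of the simple functions over this algebra with values in a countable dense subset of $A$. It is dense for convergence in measure, under any finite measure. If $a_k\to a$ in $\d t\otimes\d\P$-measure, then the states converge in mean square, by continuity in $a$, dominated convergence and Gr\"onwall's lemma. The convergence of $c_u$ and $Y_u$ follows. \qed

\subsection{Proof of Lemma \ref{lem:br}}\label{app2}

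Up to a term that does not depend on the control, $L_u(\cdot,\zeta)$ is the cost of a standard control problem. Its terminal cost is $g(u,\cdot,h_T)$, and its running cost is
\[
\ell(t,x,a)=f(u,x,h_t,a)+\big\langle\dot q_t,D\varphi(x)a+\tfrac12\sigma_0^2\Delta\varphi(x)\big\rangle .
\]
This function is bounded, and has the same modulus of strong convexity in $a$ as $f$. Consider the equation
\[
\partial_t\phi+\tfrac12\sigma_0^2\Delta\phi+\min_{a\in A}\{a\cdot\nabla\phi+\ell(t,x,a)\}=0,\qquad\phi(T,\cdot)=g(u,\cdot,h_T).
\]
The nonlinearity is Lipschitz in $\nabla\phi$, and the terminal datum is bounded and Lipschitz. Picard iteration in Duhamel's formula gives a bounded continuous solution with bounded gradient. By the $L^s$ estimates for the heat equation, it belongs locally to $W^{1,2}_s$ for $t<T$ and every finite $s$.

Let $\beta(t,x)$ be the minimizer in the equation. It is bounded and Borel, so the equation $\d\hat X_t=\beta(t,\hat X_t)\d t+\sigma_0\d W_t$ has a unique strong solution \cite{Ve}. Thus $\hat a_t=\beta(t,\hat X_t)$ is an individual control. It\^o's formula applies to such Sobolev functions along processes with bounded drift and constant non degenerate diffusion \cite[Section 2.10]{Kr}. With strong convexity, it shows that any control $a$, with state $X$, satisfies
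\[
e:=L_u(a,\zeta)-L_u(\hat a,\zeta)\ge c\,\E\int_0^T|a_t-\beta(t,X_t)|^2\d t ,
\]
where $c$ does not depend on $\zeta$. In particular $\hat a$ is a minimizer.

By Girsanov's theorem, the relative entropy of the law of $X$ with respect to that of $\hat X$ is at most $(2\sigma_0^2)^{-1}\E\int|a_t-\beta(t,X_t)|^2\d t$. By Pinsker's inequality, the total variation distance of these laws is at most $C\sqrt e$. Hence, for any bounded Hilbert-valued $\Theta(t,x,a)$ which is Lipschitz in $a$,
\[
\big|\E\Theta(t,X_t,a_t)-\E\Theta(t,\hat X_t,\hat a_t)\big|\le C\,\E|a_t-\beta(t,X_t)|+C\sqrt e .
\]
Apply this to $f(u,x,h'_t,a)$, to $\nabla_hf(u,x,h'_t,a)$ and to $D\varphi(x)a+\frac12\sigma_0^2\Delta\varphi(x)$, then square and integrate in time. The terminal terms need only the total variation bound. This proves \eqref{QG}.

Finally, take $a=\hat a_u(\zeta')$. The function $L_u(a,\cdot)-L_u(\hat a,\cdot)$ equals $e$ at $\zeta$ and is nonpositive at $\zeta'$. By \eqref{QG}, its gradient has norm at most $C\sqrt e$ everywhere. So $e\le C\sqrt e\,|\zeta-\zeta'|$, which gives \eqref{Lip}. \qed

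\end{document}
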